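\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Limits of Subspace Tracking:\\ Which Spectral Computations Have a Decentralized Linear Rate?}
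\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network can compute with the average $A$ of their local matrices by running multi-consensus after every matrix-vector product. For precision $\eps$, this multiplies the communication by $\log(1/\eps)$. Ye and Zhang introduced subspace tracking to remove this factor from PCA, and suggested that it extends to other spectral computations. We determine when the factor can be removed. For an analytic function $f$, computing $f(A)b$ costs $r(\eps)\log(1/\eps)$ vector exchanges, up to constants and a polynomial change of $\eps$, where $r(\eps)$ is the degree of \emph{rational} approximation of $f$. Hence a linear rate is possible if and only if $f$ is rational. Whitening, matrix square roots and principal component projection cost $\Theta(\log^2(1/\eps))$, so plain multi-consensus is optimal for them. The lower bound holds for arbitrary algorithms that use consensus as a black box, and for smooth, stable algorithms that use exact gossip on a known network. We also show that, for every analytic function of the average data, a tracking iteration attains the optimal local rate within a factor of two. For PCA we obtain the exact constant.
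\end{abstract}

\section{Introduction}

Much of data analysis consists of spectral computations on a covariance matrix. Principal component analysis (PCA) asks for its leading eigenspace. Whitening, Gaussian sampling, principal component regression and spectral filtering apply a function of the matrix to a vector \cite{higham}. In the decentralized setting the matrix is
\[
A=\frac1m\sum_{j=1}^m A_j ,
\]
where agent $j$ holds $A_j$ and exchanges vectors with its neighbors in a network.

If exact averages are available, polynomial methods solve these problems with $\cO(\log\frac1\eps)$ products by $A$. The decentralized power method (\texttt{DePM}) \cite{kempe,wai} replaces each exact average by $\cO(\log\frac1\eps)$ gossip rounds. The same replacement works for the other problems, at a total cost of $\cO(\log^2\frac1\eps)$ rounds.

Ye and Zhang \cite{deepca} adapted gradient tracking \cite{zhu,extra,quli} to the power method. Their algorithm \texttt{DeEPCA} uses a number of gossip rounds per iteration that does not depend on $\eps$, and they proposed it as a foundation for decentralized spectral analysis in general. Later work has given other exact PCA algorithms \cite{fastpca}, and an accelerated method whose consensus steps again depend on $\eps$ \cite{aguie}. This leaves open whether the second logarithm can always be removed. The known lower bounds for linearly convergent problems, in rounds \cite{arjevani,scaman} or in bits \cite{tl,alistarh}, are linear in $\log\frac1\eps$. To our knowledge, none of them separates decentralized from centralized computation in the dependence on the precision.

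In this paper we show that the second logarithm is usually necessary, and we identify the problems for which it is not. Our contributions are the following.
\begin{enumerate}
\item For every analytic $f$, we give matching upper and lower bounds on the communication needed for $f(A)b$, up to constants and a polynomial change of $\eps$ (Theorem~\ref{thm:fun}). The cost is the degree of rational approximation of $f$ times the cost of one accurate consensus. By contrast, centralized matrix-vector complexity is tied to polynomial approximation \cite{dem}.
\item A linear rate is therefore possible exactly for rational $f$ (Corollary~\ref{cor}). For $A^{\pm1/2}b$, $\log(A)b$ and the projection of $b$ onto the principal components, the cost is $\Theta(\log^2\frac1\eps)$. No form of tracking improves on multi-consensus for these problems, even with unlimited local computation.
\item Tracking is a universal method. Near a generic point, every analytic function of the average data can be written as a fixed-point problem on which tracking attains the optimal rate within a factor of two (Theorem~\ref{thm:gen}). For top-$k$ PCA the upper and lower rates coincide.
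\end{enumerate}

\section{Notation}

This section defines the problem and the two communication models.

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean or Frobenius norm, $\norm\cdot_2$ for the spectral norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $\log_+=\max\{\log,0\}$. For local variables $y_1,\dots,y_m$, the aggregate is $\mathbf y$, the mean is $\bar y$, and $\av{\mathbf y}^2=\frac1m\sum_j\norm{y_j}^2$. In $\mathbf y-v$, the vector $v$ is subtracted at every agent. Outputs $\mathbf o$ are \emph{$\eps$-accurate} for a target $v$ if $\av{\mathbf o-v}\le\eps$.

Let $S\subset[-L,L]$ be a finite union of disjoint compact intervals of positive length, and let $S_0$ be the union of their middle halves. Let $f$ be real on $S$ and holomorphic in a neighborhood of $S$. An instance consists of symmetric matrices $A_j\in\RR^{d\times d}$ with $\norm{A_j}_2\le L$ whose average $A$ has its spectrum in $S$, and a unit vector $b$ known to all agents. The target is $f(A)b$. Define
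\[
r(\eps)=\min\big\{n:\ |f-p/q|\le\eps\text{ on }S\text{ for some complex polynomials }p,q\text{ of degree at most }n\big\}.
\]
By the Bernstein--Walsh theorem \cite{ransford}, a polynomial of degree $\cO(\log\frac1\eps)$ approximates $f$ on $S$ to within $\eps$. In particular $r(\eps)=\cO(\log\frac1\eps)$.

In statements about $f(A)b$, the positive constants $c$ and $C$, and the meaning of ``small $\eps$'', depend only on $f$, $S$ and $L$. Constants may change from line to line.

\subsection{Topology of Networks}

The weight matrix $\Lb$ is symmetric, with $0\preceq\Lb\preceq I$, $\Lb\mathbf1=\mathbf1$ and $\lambda_2(\Lb)\le1-\delta$, where $0<\delta\le\frac12$. Put
\[
\omega=\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\in[2\sqrt\delta,3\sqrt\delta].
\]
The Chebyshev polynomial of degree $K$, rescaled to the interval $[0,1-\delta]$, takes the value $\cosh(\omega K)$ at $1$. Normalizing it and applying it to $\Lb$ gives the usual accelerated gossip \cite{scaman}.

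\begin{proposition}\label{prop:mix}
With $K$ multiplications by $\Lb$, the agents can map $\mathbf y$ linearly to $\mathbf y'=\mathrm{Mix}(\mathbf y)$ so that
\begin{equation}\label{eq:mix}
\bar y'=\bar y,\qquad \av{\mathbf y'-\bar y}\le\rho\av{\mathbf y-\bar y},
\end{equation}
where $\rho=2e^{-\omega K}$.
\end{proposition}

Our hard network is $\Lb_{m,\delta}=(1-\delta)\mathbf R+\frac\delta m\mathbf1\mathbf1^\top$, where $\mathbf R$ is the lazy random walk on the $m$-cycle. For $1\le l<m$ it has the eigenvalue $w_l=(1-\delta)\frac{1+\cos(2\pi l/m)}2$, with eigenvector $\phi_j=\cos(2\pi lj/m)$. This vector satisfies $\bar\phi=0$, $|\phi_j|\le1$ and $\overline{\phi^2}\ge\frac12$.

\subsection{Communication Models}

The analysis in \cite{deepca} uses the network only through Eqn.~\eqref{eq:mix}. The first model keeps this interface and leaves the agents' programs unrestricted.

\begin{definition}[Averaging algorithm]
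Fix $\rho\in[\frac12,1)$. The agents have identities, shared and private randomness, and unlimited computing power. They interact only through calls to an averaging routine. In a call, agent $j$ submits $y_j\in\RR^d$, whose entries have at most $B=\lceil1/\eps\rceil$ binary digits on each side of the point, and receives $y_j'$. The outputs must be $\eps$-accurate with probability at least $\frac23$, for every instance and every (possibly time-varying) routine that satisfies Eqn.~\eqref{eq:mix}. The cost is the number of calls.
\end{definition}

In the second model, gossip is exact and the network is fixed and known. The agents run a common program, as they do in \texttt{DePM}, \texttt{DeEPCA} and gradient tracking. We state the model for general data $a_j\in\RR^N$ and a target $F(\bar a)\in\RR^{N'}$.

\begin{definition}[Gossip algorithm]
An algorithm of cost $Q$ consists of real $C^2$ functions $\psi_1,\dots,\psi_Q$ and a $C^2$ map $\psi$. They may depend on $\Lb$, $F$ and $\eps$. For $i=1,\dots,Q$, agent $j$ receives the scalar
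\begin{equation}\label{eq:gossip}
z_j^i=\sum_{l}\Lb_{jl}\,\psi_i(a_l,z_l^1,\dots,z_l^{i-1}),
\end{equation}
and it finally outputs $o_j=\psi(a_j,z_j^1,\dots,z_j^Q)$. The algorithm is \emph{$(s,\Lambda)$-stable at $a$} if, for all $e_1,\dots,e_m$ of norm at most $1$, its output $\mathbf o(t)$ on the data $a_j=a+te_j$ is $C^s$ for $|t|\le1/\Lambda$, with $\av{\mathbf o^{(s)}(t)}\le\Lambda^s$.
\end{definition}

One gossip round on a vector in $\RR^d$ costs $d$. Stability prevents many numbers from being packed into the digits of one real message. For the target $f(A)b$, we call an algorithm \emph{stable} if it is $(3,\eps^{-1/12})$-stable at every $A$ with spectrum in $S_0$.

Stability is automatic for accurate algorithms built from gossip, fixed linear combinations and $D\le\eps^{-1/25}$ local matrix products. Indeed, $\mathbf o(t)$ is then a polynomial of degree at most $D$ that is bounded on a fixed interval, and Markov's inequality gives $\Lambda=\cO(D^2)$.

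\section{Tracking and Its Limits}

We first describe the ideas and then state the results.

\begin{algorithm}[tb]
\caption{Tracking a fixed point of $\bar g=\frac1m\sum_jg_j$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} local maps $g_j$ and initial points $\theta_j^0$. By convention $g_j(\theta_j^{-1})=\theta_j^0$.
\FOR{$t=0,\dots,T-1$}
\STATE Agent $j$ forms $y_j=\theta_j^t+g_j(\theta_j^t)-g_j(\theta_j^{t-1})$.
\STATE $\bm\theta^{t+1}=\mathrm{Mix}(\mathbf y)$.
\ENDFOR
\STATE {\bf Output:} $\theta_j^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Idea}

Algorithm~\ref{alg} is the standard tracking recursion \cite{zhu,quli,deepca}. It solves equations that are affine in the local data, such as $(A-\zeta I)x=b$. A rational function of degree $n$ can be applied with $\cO(n)$ products and shifted solves \cite{higham}, so tracking evaluates it at a linear rate.

For the converse, perturb identical data along an eigenvector of $\Lb$ with eigenvalue $w$. If $w=1$, the average moves, and the first two derivatives of the output must reproduce those of $F$. If $w\ne1$, the average stays fixed, and these derivatives must almost vanish. We collect the derivatives in a matrix and show that all its minors are polynomials in $w$ of degree at most $2Q$, \emph{whatever their size}. An $n\times n$ minor must drop by a factor of about $\eps^n$ between $w=1$ and the other eigenvalues. This forces $Q\gtrsim n\log(1/\eps)/\omega$.

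The Hessian of $b^\top f(A)b$ contains many copies of a Loewner matrix, that is, a matrix of divided differences of $f$. Its numerical rank is controlled by $r(\eps)$, so the two arguments meet.

Several ingredients are classical. Abelson \cite{abelson} bounded the number of real messages in exact two-party computation by the rank of a mixed Hessian; see also \cite{lt,blanc}. Those bounds involve neither $\eps$ nor $\delta$, and our determinant argument supplies both factors. The link between Loewner matrices and rational functions is well known \cite{antoulas}, and the argument for multivalued functions in Corollary~\ref{cor} goes back to Gonchar \cite{gonchar}. For averaging algorithms we combine quantization of differences \cite{davies} with the discrepancy bound for inner products \cite{chor}, applied to protocols with equality queries \cite{clv}. Theorem~\ref{thm:gen} uses the affine structure of gradient maps of constant rank \cite{hn}.

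\subsection{Main Result}

For a smooth map $F$ and $u\in\RR^{N'}$, let
\[
\cH(a,u)=\begin{pmatrix}\nabla^2(u^\top F)(a)&DF(a)^\top\\ DF(a)&0\end{pmatrix}
\]
be the Hessian of $(a,u)\mapsto u^\top F(a)$. The first lemma says that each of its singular values has to be paid for separately.

\begin{lemma}\label{lem:main}
Let $s\ge3$, $\Lambda\ge1$, $\eps\le1$ and $\norm u\le1$. Assume that $\norm{\frac{d^s}{dt^s}F(a+te)}\le\Lambda^s$ for $\norm e\le1$ and $|t|\le1/\Lambda$. Consider a gossip algorithm on $\Lb_{m,\delta}$ of cost $Q\le m/(8\pi)$. Suppose that it is $(s,\Lambda)$-stable at $a$, and $\eps$-accurate whenever $\max_j\norm{a_j-a}\le1/\Lambda$. Then
\begin{equation}\label{eq:main}
2\omega Q+\log2\ \ge\ \sum_i\log_+\frac{\sigma_i(\cH(a,u))}{8\eta},\qquad\text{where }\eta=2s^4\Lambda^2\eps^{1-2/s}.
\end{equation}
\end{lemma}

The next theorem determines the cost of matrix functions.

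\begin{theorem}\label{thm:fun}
There are $c,C>0$ such that the following statements hold for all small $\eps$. Put
\[
\mathsf U=C\big(r(\eps^C)+1\big)\log\frac1\eps,\qquad \mathsf D=c\big(r(\eps^c)-1\big)\log\frac1\eps .
\]
\begin{enumerate}
\item[(i)] For every $d$ and every network, a stable gossip algorithm computes $f(A)b$ to accuracy $\eps$ with at most $\mathsf U/\sqrt\delta$ gossip rounds on vectors in $\RR^d$. In the parameter range of (ii), an averaging algorithm does so with at most $\mathsf U/(1-\rho)$ calls.
\item[(ii)] Let $m\le2^B$ be even, and let $\frac{C}{1-\rho}\log\frac1\eps\le d\le\eps^{-c}$. Every $\eps$-accurate averaging algorithm makes at least $\mathsf D/(1-\rho)$ calls.
\item[(iii)] Let $d\ge C\log\frac1\eps$ and $m\ge\frac{Cd}{\sqrt\delta}\log^2\frac1\eps$. Every stable $\eps$-accurate gossip algorithm on $\Lb_{m,\delta}$ has cost at least $d\,\mathsf D/\sqrt\delta$, which is the cost of $\mathsf D/\sqrt\delta$ rounds.
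\end{enumerate}
\end{theorem}

Call $f$ \emph{multivalued} if it can be continued analytically along two paths that start in $S$, end at the same point of $\mathbb C$, and give different germs there. Examples are $\log x$ and $x^\alpha$ with $\alpha\notin\mathbb Z$. So is any function given by different rational formulas on two intervals of $S$.

\begin{corollary}\label{cor}
Measure communication in units of $1/\sqrt\delta$ rounds, or of $1/(1-\rho)$ calls. In the settings of Theorem~\ref{thm:fun}(ii) and (iii), the optimal cost of computing $f(A)b$ has the following behavior as $\eps\to0$.
\begin{enumerate}
\item[(a)] It is $\cO(\log\frac1\eps)$ if and only if $f$ agrees with a single rational function on $S$.
\item[(b)] It is $\Theta(\log^2\frac1\eps)$ if $f$ is multivalued. A polynomial method with plain multi-consensus attains this bound.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:bits}
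The hard instances have every $A_j$ close to $A$, with spectrum in $S$. Thus the lower bounds do not come from indefinite or very heterogeneous data. The proof of (ii) also gives a bound in bits. For even $m$ and $C\log\frac1\eps\le d\le\eps^{-c}$, any randomized protocol on any network sends $\Omega(d\,\mathsf D)$ bits between the two halves of the agents.
\end{remark}

\begin{remark}
Lower bounds on $d$ and $m$ are needed. Averaging the whole matrix takes $\cO(d\log\frac1\eps)$ units, so a $\log^2\frac1\eps$ lower bound requires $d=\Omega(\log\frac1\eps)$. On a known network, a polynomial in $\Lb$ of degree less than $m$ averages exactly.
\end{remark}

We now turn to an arbitrary real-analytic map $F$ on a connected open subset of $\RR^N$. Define
\[
n_1=\max_a\rank DF(a),\qquad n_2=\max_{a,u}\rank\cH(a,u).
\]
A point $a_0$ is \emph{regular} if both maxima are attained at $a_0$, the second with some $u_0$. By analyticity, the regular points form an open dense set. Scaling $u_0$ by a nonzero number does not change the rank, so we take $\norm{u_0}\le1$.

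\begin{theorem}\label{thm:gen}
Fix $F$, a regular point $a_0$, $\delta$ and $L>0$. Consider data with $\max_j\norm{a_j-a_0}\le L$ whose mean lies in a neighborhood $\cU$ of $a_0$.
\begin{enumerate}
\item[(i)] For every $\vartheta>0$ there are $\cU$ and $C$, independent of $\eps<1$ and of the network, such that Algorithm~\ref{alg} with a start-up phase computes $F(\bar a)$ to accuracy $\eps$ at cost
\[
Q\le(1+\vartheta)\,\frac{n_2-n_1}{\omega}\log\frac1\eps+C\log(2m).
\]
For every $s$, this algorithm is $(s,\Lambda_s)$-stable at $a_0$, with $\Lambda_s$ independent of $\eps$ and $m$.
\item[(ii)] Fix any $\cU$, and let $\eps\to0$ with $m/\log\frac1\eps\to\infty$. Every family of $\eps$-accurate gossip algorithms on $\Lb_{m,\delta}$ that is $(s,\eps^{-o(1)})$-stable at $a_0$ for each $s$ has cost
\[
Q\ge(1-o(1))\,\frac{n_2}{2\omega}\log\frac1\eps .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:exact}
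For $m=\lceil\log^2\frac1\eps\rceil$ both parts apply and the start-up cost is negligible. The two rates differ by a factor of at most two. Block elimination shows that $n_2-2n_1$ is the rank of the restriction of $\nabla^2(u_0^\top F)(a_0)$ to $\ker DF(a_0)$. Hence the rates coincide, and equal $n_1/\omega$, whenever the level sets of $F$ are locally affine. This is the case for PCA (Section~\ref{sec:ex}).
\end{remark}

\section{Complexity Analysis}

\subsection{Sketch of Proof}

Lemma~\ref{lem:track} gives the convergence of tracking. Lemma~\ref{lem:poles} moves the poles of a rational approximant away from $S$, so that all shifted systems are well conditioned. These two lemmas yield Theorem~\ref{thm:fun}(i).

Lemma~\ref{lem:hess} shows that the Hessian of $b^\top f(A)b$ has many large eigenvalues. With Lemma~\ref{lem:main}, it yields part (iii). For part (ii), we encode an inner product in the corresponding eigenvectors. Lemma~\ref{lem:routine} supplies an averaging routine that reveals little per call.

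Finally, Lemma~\ref{lem:fixed} writes a general $F$ as a fixed-point problem, which gives Theorem~\ref{thm:gen}(i).

\subsection{Main Lemmas}\label{sec:lemmas}

The proofs of these lemmas are in the appendix.

\begin{lemma}\label{lem:track}
Let the $g_j$ be $\beta$-Lipschitz in a norm given by an inner product, and let $\bar g$ be a $\gamma$-contraction with fixed point $\theta^*$. In Algorithm~\ref{alg}, put $e_t=\norm{\bar\theta^t-\theta^*}+\av{\bm\theta^t-\bar\theta^t}$ and $D=\max\{e_0,e_1\}$.
\begin{enumerate}
\item[(a)] Suppose that $\mathrm{Mix}$ preserves the mean and satisfies the inequality in \eqref{eq:mix} up to an additive term $\xi\ge0$. If $\rho\le\rho_0(\beta,\gamma)$, then $e_t\le C(\beta,\gamma)\big(D(\frac{1+\gamma}2)^t+\xi\big)$.
\item[(b)] If \eqref{eq:mix} holds and $2\beta\le\rho\le\frac12$, then $e_t\le D(2\rho)^{t-1}$.
\end{enumerate}
\end{lemma}

Let $\Omega_u=\{z\in\mathbb C:\dist(z,S)\le u\}$. Fix $\Delta>0$ so that $f$ is holomorphic near $\Omega_{4\Delta}$ and the intervals of $S$ lie in different components of $\Omega_{4\Delta}$. We use two standard facts \cite{ransford}.
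\begin{itemize}
\item[(F1)] A polynomial of degree $n$ that is bounded by $1$ on a fixed segment is bounded by $C^n$ on any fixed compact set (Bernstein's lemma).
\item[(F2)] Let $h$ be holomorphic with $|h|\le M$ on a fixed bounded domain, and let $|h|\le M\eta$ on a fixed segment in it, where $\eta\le1$. Then $|h|\le M\eta^{c}$ on any fixed compact subset (the two-constants theorem).
\end{itemize}

\begin{lemma}\label{lem:poles}
There is $c_1\in(0,1)$ with the following property for small $\eta$. Let $p$ and $q\ne0$ be polynomials of degree at most $n\le c_1\log\frac1\eta$, with $\max_{S_0}|qf-p|\le\eta\max_{S_0}|q|$. Then some rational function $R$ of degree at most $n$ satisfies $|f-R|\le\eta^{c_1}$ on $S$ and has all its poles at distance at least $\Delta$ from $S$.
\end{lemma}

\begin{lemma}\label{lem:hess}
For small $\eps$ and $d\ge C\log\frac1\eps$, there are a symmetric matrix $A_0$ with spectrum in $S_0$ and a unit vector $b$ with the following property. The Hessian of $G(A)=b^\top f(A)b$ at $A_0$, in the Frobenius inner product, has at least $(r(\eps^c)-1)d/2$ eigenvalues of modulus at least $\eps^{1/12}$.
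\end{lemma}

\begin{lemma}\label{lem:routine}
Assume the parameter range of Theorem~\ref{thm:fun}(ii). Let $(x,y)$ be uniform on a finite product set. Consider instances with a fixed $b$, in which the data of the first half of the agents depend only on $x$ and those of the second half only on $y$. Suppose that an $\eps$-accurate averaging algorithm makes $T\le1/\eps$ calls. Then there are deterministic outputs $\mathbf o(x,y)$, which are $\eps$-accurate with probability at least $0.65$, and a partition of the pairs $(x,y)$ into at most $\exp(CT(1-\rho)d)$ classes such that:
\begin{enumerate}
\item[(a)] each class has the form $\{(x,y):\varphi(x)=\varphi'(y)\}$ for some maps $\varphi,\varphi'$;
\item[(b)] on each class, the outputs of the second half depend only on $y$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fixed}
Let $a_0$ be a regular point of $F$, and put $n=n_2-n_1$. There are orthogonal coordinates $a=a_0+(x,y)$ with $x\in\RR^n$, and an analytic matrix function $\Gamma$ near $0\in\RR^n$ with $\Gamma(0)=0$, such that for all small $x$, $y$ and $\theta$,
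\[
\theta=x-\Gamma(\theta)y\quad\Longrightarrow\quad F(a)=F(a_0+(\theta,0)).
\]
\end{lemma}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Step 1: response to an eigenvector.}
Let $(w,\phi)$ be either $(1,\mathbf1)$ or one of the eigenpairs listed in Section 2.2. Run the algorithm on $a_j=a+t\phi_je$, where $\norm e=1$. With $\Psi=(\psi_1,\dots,\psi_Q)$, Eqn.~\eqref{eq:gossip} reads $z_j=\sum_l\Lb_{jl}\Psi(a_l,z_l)$.

At $t=0$ all agents have the same state $(a,z^*)$. All derivatives of $\Psi$ and $\psi$ below are taken at this point, so they do not depend on $w$. The matrix $\Psi_z$ is strictly lower triangular. Differentiating once gives $\dot z_j=\sum_l\Lb_{jl}(\phi_l\Psi_ae+\Psi_z\dot z_l)$, whose unique solution satisfies
\[
\binom{\dot a_j}{\dot z_j}=\phi_jX(w)e,\qquad X(w)=\binom{I}{w(I-w\Psi_z)^{-1}\Psi_a}.
\]
Differentiating twice gives $\ddot z_j=\sum_l\Lb_{jl}\big(\Psi_z\ddot z_l+\phi_l^2\,\nabla^2\Psi[Xe,Xe]\big)$. Since $\Lb$ preserves means,
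\[
\overline{\ddot z}=\overline{\phi^2}\,(I-\Psi_z)^{-1}\nabla^2\Psi[Xe,Xe].
\]
By the chain rule for $\psi$, there are a matrix $J=D\psi$ and a symmetric matrix $M$, both independent of $w$ and $e$, such that
\begin{equation}\label{eq:resp}
\dot o_j=\phi_jJX(w)e,\qquad u^\top\overline{\ddot o}=\overline{\phi^2}\;e^\top X(w)^\top MX(w)e .
\end{equation}
Put $\tilde X(w)=\diag(X(w),I_{N'})$ and
\[
H(w)=\tilde X(w)^\top\begin{pmatrix}M&J^\top\\J&0\end{pmatrix}\tilde X(w).
\]

\emph{Step 2: accuracy of the derivatives.}
The error $\mathbf h(t)=\mathbf o(t)-F(a+t\bar\phi e)$ satisfies $\av{\mathbf h}\le\eps$ and $\av{\mathbf h^{(s)}}\le2\Lambda^s$ for $|t|\le1/\Lambda$. Let $\tau=\eps^{1/s}/\Lambda\le1$. The Taylor polynomial of $\mathbf h$ of degree $s-1$ is bounded by $2\eps$ on $[-\tau,\tau]$. By Markov's inequality, $\av{\mathbf h'(0)}$ and $\av{\mathbf h''(0)}$ are at most $2\eps s^4/\tau^2=\eta$.

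For $w=1$ we have $\bar\phi=1$. For $w=w_l$ we have $\bar\phi=0$ and $\overline{\phi^2}\ge\frac12$. Eqn.~\eqref{eq:resp} therefore gives
\begin{equation}\label{eq:acc}
\norm{H(1)-\cH(a,u)}_2\le2\eta,\qquad\norm{H(w_l)}_2\le4\eta\quad(1\le l<m).
\end{equation}

\emph{Step 3: a determinant of low degree.}
Let $\sigma_1,\dots,\sigma_n$ be the singular values of $\cH(a,u)$ that are at least $8\eta$. Let the columns of $V$ be corresponding orthonormal eigenvectors, and put $P(w)=\det(V^\top H(w)V)$. By Eqn.~\eqref{eq:acc},
\begin{equation}\label{eq:P}
|P(1)|\ge\prod_{i\le n}\frac{\sigma_i}2,\qquad|P(w_l)|\le(4\eta)^n .
\end{equation}
Every $n\times n$ submatrix of $\tilde X(w)V$ has the form $D_0+wD_1(I-w\Psi_z)^{-1}D_2$ with constant $D_0,D_1,D_2$. Since $\det(I-w\Psi_z)=1$, its determinant equals
\[
\det\begin{pmatrix}I-w\Psi_z&-wD_2\\D_1&D_0\end{pmatrix}.
\]
Only $Q$ rows of this matrix depend on $w$, and they do so affinely. So the determinant is a polynomial of degree at most $Q$. By the Cauchy--Binet formula, $P$ is a linear combination of products of two such determinants. Hence $\deg P\le2Q$.

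\emph{Step 4: growth of $P$.}
The function $\alpha\mapsto P\big((1-\delta)\frac{1+\cos\alpha}2\big)$ is a trigonometric polynomial of degree at most $2Q$. Let $P^*$ be its maximum modulus. Modulo $2\pi$, every $\alpha$ is within $2\pi/m$ of some $2\pi l/m$ with $1\le l<m$. Bernstein's inequality gives $P^*\le\max_l|P(w_l)|+\frac{4\pi Q}mP^*$, so $P^*\le2(4\eta)^n$. The extremal property of Chebyshev polynomials gives $|P(1)|\le e^{2\omega Q}P^*$. Comparing with Eqn.~\eqref{eq:P} proves Eqn.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fun}(i)]
Let $\eta=(\eps/2)^{1/c_1}$. If $r(\eta)\le\log\frac2\eps$, apply Lemma~\ref{lem:poles} to an approximant of degree $r(\eta)$. Otherwise take a polynomial approximant of degree $\cO(\log\frac1\eps)$. In both cases we obtain a rational function $R$ with $|f-R|\le\eps/2$ on $S$. Its finite poles $\zeta_i$ are at distance at least $\Delta$ from $S$, and its degree is $n=\cO(\min\{r(\eta),\log\frac1\eps\})$.

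Write $R=p/\prod_i\ell_i$, where $\ell_i(x)=(x-\zeta_i)/(1+|\zeta_i|)$. Then $|\ell_i|\le L+1$ on $[-L,L]$, and $|\ell_i|\ge c_2:=\Delta/(1+L+\Delta)$ on $S$. By (F1), the coefficients $p_i$ of $p$ have modulus at most $C^{n+1}$. With Horner's rule, $R(A)b$ is obtained by at most $2n$ steps of the form $v\mapsto Av+p_ib$ or $v\mapsto\ell_i(A)^{-1}v$. All exact intermediate vectors have norm at most $C^{n+1}$. A complex vector is sent as two real ones.

We claim that each step can be carried out in $\cO(\log(1/\eps')/\sqrt\delta)$ rounds, for $\eps'\le\frac12$, so that an input error $E=\av{\mathbf v-v}$ becomes an output error of at most $CE+\eps'(1+\norm v)$. For the first kind of step, apply Proposition~\ref{prop:mix} to the vectors $A_jv_j$ and then add $p_ib$.

For the second kind, put $M_j=\ell_i(A_j)$ and $\alpha=1/(4(L+1)^2)$. Run Algorithm~\ref{alg} from zero with
\[
g_j(x,y)=(x-\alpha M_j^*y,\ M_jx-v_j).
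\]
The fixed point of $\bar g$ is $(\ell_i(A)^{-1}\bar v,0)$. The linear part $W$ of $\bar g$ is unitarily similar to a direct sum of bounded $2\times2$ blocks. Their characteristic polynomials are $z^2-z+\alpha|\ell_i(\lambda)|^2$, where $\lambda$ runs over the spectrum of $A$, and the roots lie in $[0,1-\alpha c_2^2]$. The Schur form of the blocks gives $\norm{W^t}_2\le C\gamma_0^t$ for a constant $\gamma_0<1$.

Fix $\gamma\in(\gamma_0,1)$. The norm defined by $\norm\theta_*^2=\sum_{t\ge0}\gamma^{-2t}\norm{W^t\theta}^2$ is equivalent to the Euclidean norm, with constants independent of the instance. In this norm $\bar g$ is a $\gamma$-contraction. Lemma~\ref{lem:track}(a) applies with $D\le C\av{\mathbf v}$ and $\cO(1/\sqrt\delta)$ rounds per iteration. This proves the claim.

Take $\eps'=\eps C^{-n-1}$ with $C$ large, and output real parts. The total error is at most $\eps$, and $\log(1/\eps')=\cO(\log\frac1\eps)$. This gives the stated number of rounds. The algorithm uses $\cO(\log^2\frac1\eps)$ local products and fixed coefficients, so it is stable.

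In the averaging model, $\cO(1/(1-\rho))$ calls give any constant contraction factor. Each agent submits its rounded vector and adds its rounding residual to the answer. This preserves the mean exactly and adds at most $2\sqrt d\,2^{-B}$ per call to the inequality in \eqref{eq:mix}. The accumulated term $\xi$ is smaller than any fixed power of $\eps$, and all entries are at most $\sqrt m\,\eps^{-C}<2^B$ in modulus. So the same analysis applies.
\end{proof}

In the next two proofs, $A_0$, $b$ and $G$ come from Lemma~\ref{lem:hess}. We may assume $r(\eps^c)\ge2$, and we put $n=\lceil(r(\eps^c)-1)d/2\rceil$. By the formula $f(A)=\frac1{2\pi i}\oint_{\partial\Omega_\Delta}f(z)(zI-A)^{-1}dz$, the third derivative of $A\mapsto f(A)b$ is bounded near $A_0$, uniformly in $d$.

\begin{proof}[Proof of Theorem~\ref{thm:fun}(ii)]
Let $E_1,\dots,E_n$ be orthonormal eigenvectors of $\nabla^2G(A_0)$ whose eigenvalues satisfy $|\mu_i|\ge\eps^{1/12}$. For $c\le1/24$ we have $n\le d^2\le\eps^{-1/12}$. Let $P=\lfloor\eps^{-1/24}\rfloor$, draw $x$ and $y$ independently and uniformly from $\{0,\dots,P-1\}^n$, and put
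\[
X=\eps^{5/12}\sum_ix_iE_i,\qquad Y=\eps^{5/12}\sum_i\frac{\eps^{1/12}}{\mu_i}\,y_iE_i .
\]
Both matrices have norm at most $\eps^{5/12}P\sqrt n\le\eps^{1/3}$. Give $A_0+2X$ to the first half of the agents and $A_0+2Y$ to the second half. This is a valid instance with $A=A_0+X+Y$. By Taylor's theorem,
\begin{equation}\label{eq:ip}
G(A)=G(A_0+X)+G(A_0+Y)-G(A_0)+\eps^{11/12}\langle x,y\rangle+\cO(\eps).
\end{equation}

Suppose that the algorithm makes $T$ calls. The claimed bound is less than $1/\eps$, so we may assume $T\le1/\eps$ and apply Lemma~\ref{lem:routine}. Let $\hat v$ be the mean output of the second half, and define
\[
\alpha=\eps^{-11/12}\big(G(A_0)-G(A_0+X)\big),\qquad\beta=\eps^{-11/12}\big(b^\top\hat v-G(A_0+Y)\big).
\]
If the outputs are accurate, then $|b^\top\hat v-G(A)|\le\sqrt2\eps$, and Eqn.~\eqref{eq:ip} gives $\langle x,y\rangle-\alpha-\beta=\cO(\eps^{1/12})$. With $\chi(t)=e^{2\pi it/P}$, it follows that
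\begin{equation}\label{eq:corr}
\mathrm{Re}\ \mathbb E\,\chi(\langle x,y\rangle-\alpha-\beta)\ge0.65\cdot0.95-0.35>\tfrac14 .
\end{equation}

Fix one class. It is a union of rectangles $\mathcal X_l\times\mathcal Y_l$, where the $\mathcal X_l$ are pairwise disjoint and so are the $\mathcal Y_l$. On the class, $\alpha$ depends only on $x$ and $\beta$ only on $y$. The matrix $(\chi(\langle x,y\rangle))_{x,y}$ has orthogonal rows and spectral norm $P^{n/2}$. So the contribution of the class to the expectation in Eqn.~\eqref{eq:corr} has modulus at most
\[
P^{-2n}\sum_lP^{n/2}\sqrt{|\mathcal X_l||\mathcal Y_l|}\le P^{-n/2},
\]
by the Cauchy--Schwarz inequality. Hence there are at least $P^{n/2}/4$ classes. This gives $CT(1-\rho)d\ge\frac n2\log P-\log4$, which is the claim.

For the bound in Remark~\ref{rmk:bits}, fix the random bits of the protocol. The transcripts between the two halves define rectangles, and the same count applies to them.
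\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fun}(iii)]
If $Q>m/(8\pi)$, the claim follows from the assumption on $m$. Otherwise apply Lemma~\ref{lem:main} to $F(A)=f(A)b$ with $a=A_0$, $u=b$, $s=3$ and $\Lambda=\eps^{-1/12}$. Then $\eta=162\,\eps^{1/6}$. The matrix $\nabla^2G(A_0)$ is a block of $\cH(A_0,b)$, so $\sigma_n(\cH(A_0,b))\ge\eps^{1/12}$. Therefore
\[
6\sqrt\delta\,Q+\log2\ge n\log\frac{\eps^{-1/12}}{1296}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take an approximant $p/q$ of degree $n=r(\eps)$, scaled so that $\max_S|q|=1$. Then $|qf-p|\le\eps$ and $|p|\le C$ on $S$.

If $r(\eps)$ stays bounded as $\eps\to0$, a subsequence of the pairs $(p,q)$ converges to a pair with $q\ne0$ and $qf=p$. So $r$ is bounded when $f$ is rational and tends to infinity otherwise. Part (a) now follows from Theorem~\ref{thm:fun}.

Now let $f_1\ne f_2$ be two continuations of $f$ to the same point. Cover the two paths by fixed finite chains of discs. By (F1), the continuations of $qf-p$ are bounded by $C^{n+1}$ on these discs. Applying (F2) along each chain gives $|qf_i-p|\le C^{n+1}\eps^c$ for $i=1,2$ on a common disc. Hence $|q|\le C^{n+1}\eps^c$ on a fixed segment on which $f_1-f_2$ has no zero. By (F1) again, $1=\max_S|q|\le C^{n+1}\eps^c$. Thus $r(\eps)=\Theta(\log\frac1\eps)$, and Theorem~\ref{thm:fun} gives the cost in (b). Plain multi-consensus is the case of a polynomial $R$ in the proof of Theorem~\ref{thm:fun}(i).
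\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(i) Choose $K$ so that $\rho=2e^{-\omega K}\le\frac14$ and $\omega K\le(1+\vartheta)(\omega K-\log4)$. Take $\Gamma$ from Lemma~\ref{lem:fixed}. Both $\Gamma(\theta)$ and $F(a_0+(\theta,0))$ extend holomorphically to a neighborhood of a small complex ball $\norm\theta\le R_0$. For complex $a=a_0+(x,y)$, define
\[
g_a(\theta)=x-\Gamma(\theta)y .
\]
Choose $\tau\le\min\{L,R_0/8\}$ so small that, whenever $\norm{a-a_0}\le2\tau$, Lemma~\ref{lem:fixed} applies for real $a$ and $g_a$ is $\rho/2$-Lipschitz on the ball. Then $g_a$ has a unique fixed point $\Theta(a)$ there. It satisfies $\norm{\Theta(a)}\le R_0/2$, is holomorphic and Lipschitz in $a$, and is real for real $a$. Let $\cU$ be the ball of radius $\tau$ around $a_0$.

In the start-up phase, the agents apply Proposition~\ref{prop:mix} to their data until $\av{\mathbf a-\bar a}\le\tau'/\sqrt m$, where $\tau'\le\tau$ is a small constant. This costs $\cO(\log(2m))$ and does not change $\bar a$. They then run Algorithm~\ref{alg} on the new data, with $g_j=g_{a_j}$ and $\theta_j^0=\Theta(a_j)$. Agent $j$ outputs $F(a_0+(\theta_j^T,0))$.

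Since $g_a$ is affine in $a$, we have $\bar g=g_{\bar a}$ and $\theta^*=\Theta(\bar a)$. Moreover $\bm\theta^1=\mathrm{Mix}(\bm\theta^0)$, so $D\le C\tau'/\sqrt m$. By induction on $t$, Lemma~\ref{lem:track}(b) gives $\norm{\theta_j^t-\theta^*}\le\sqrt m\,e_t\le C\tau'\le R_0/2$, so all iterates remain in the ball. By Lemma~\ref{lem:fixed}, the output error is at most $C(2\rho)^T$. Each iteration costs $(n_2-n_1)K$, and $\log\frac1{2\rho}=\omega K-\log4$. This gives the stated cost.

The bounds on the iterates also hold for the complex data $a_0+te_j$ with $|t|\le\tau$. The output is thus holomorphic in $t$ and bounded uniformly in $\eps$ and $m$. Stability follows from Cauchy's estimates.

(ii) We may assume $Q\le m/(8\pi)$. The fixed matrix $\cH(a_0,u_0)$ has $n_2$ nonzero singular values. For each $s$, Lemma~\ref{lem:main} gives $2\omega Q\ge n_2(1-\frac2s-o(1))\log\frac1\eps$. Now let $s\to\infty$.
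\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Matrix functions.}
The table lists the optimal communication, in the units and settings of Corollary~\ref{cor}. For powers and logarithms $S\subset(0,\infty)$, and the threshold $\lambda>0$ separates two intervals of $S$.
\begin{center}
\begin{tabular}{lll}
\hline
Task & $f(x)$ & Communication\\
\hline
Ridge regression, rational filters & rational & $\cO(\log\frac1\eps)$\\
Whitening, Gaussian sampling & $x^{-1/2}$, $x^{1/2}$ & $\Theta(\log^2\frac1\eps)$\\
Matrix logarithm & $\log x$ & $\Theta(\log^2\frac1\eps)$\\
Principal component projection & $1_{x>\lambda}$ & $\Theta(\log^2\frac1\eps)$\\
Principal component regression & $x^{-1}1_{x>\lambda}$ & $\Theta(\log^2\frac1\eps)$\\
Matrix exponential, $S=[-1,1]$ & $e^x$ & $\Theta(\log^2\frac1\eps/\log\log\frac1\eps)$\\
\hline
\end{tabular}
\end{center}
The last row uses the theorem of Braess \cite{braess}: the best real rational approximation of $e^x$ of degree $n$ on $[-1,1]$ has error $(1+o(1))4^{-n}(n!)^2/((2n)!(2n+1)!)$. Taking the real part of a complex approximant at most doubles its degree, so $r(\eps)=\Theta(\log\frac1\eps/\log\log\frac1\eps)$. In the two principal component rows, the number of eigenvalues above $\lambda$ is unrestricted.

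\paragraph{PCA.}
Let $F(A)$ be the projector onto the top-$k$ eigenspace, on the set where $\lambda_k>\lambda_{k+1}$. The kernel of $DF(A)$ consists of the symmetric matrices that leave this eigenspace invariant, and $F$ is locally constant along it. Hence $n_1=k(d-k)$ and, by Remark~\ref{rmk:exact}, $n_2=2n_1$. In the local sense of Theorem~\ref{thm:gen}, the optimal number of gossiped scalars is asymptotically
\[
\frac{k(d-k)}{\omega}\log\frac1\eps .
\]
The eigengap and the heterogeneity of the data affect only the neighborhood and the start-up cost. The start-up gossips whole matrices, so this is a statement about high precision in a fixed dimension.

\paragraph{Iterates of the power method.}
Let $F(A)=A^Tb$ with $2\le T\le d$. In Eqn.~\eqref{eq:hess} of the appendix, take $y=0$ and $T-1$ distinct nodes. Then $\cM_{il}=\sum_{j=0}^{T-2}x_i^jx_l^{T-2-j}$, so $\cM$ is a product of two Vandermonde matrices and a permutation matrix. It is nonsingular, and hence $n_2\ge(T-1)(d-T+1)$. For $d\ge2T$ and $\eps\to0$, Theorem~\ref{thm:gen}(ii) forces $\Omega(\log(1/\eps)/\sqrt\delta)$ rounds \emph{per power step}. Tracking can thus reach the limit of the power method with $\eps$-independent consensus, but it cannot reproduce the iterates in this way.

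\section{Conclusion}

We have characterized the matrix functions for which consensus can be made independent of the precision: they are the rational ones. For the common multivalued functions, the $\log^2\frac1\eps$ cost of multi-consensus is optimal. For a general function of the average, the optimal local rate is governed by the rank of a Hessian, and tracking attains it within a factor of two. Two questions remain open. The constants in Theorem~\ref{thm:fun} depend on $f$, $S$ and $L$, and we have not determined their dependence on the condition number. We also do not know the exact constant in Theorem~\ref{thm:gen} for maps with curved level sets.

\appendix
\section{Proof of Lemmas in Section~\ref{sec:lemmas}}

\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Since $\mathrm{Mix}$ preserves means, induction gives $\bar\theta^{t+1}=\frac1m\sum_jg_j(\theta_j^t)$. Put $u_t=\norm{\bar\theta^t-\theta^*}$ and $v_t=\av{\bm\theta^t-\bar\theta^t}$. We have $\av{\bm\theta^t-\bm\theta^{t-1}}\le e_t+e_{t-1}$. So for $t\ge1$,
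\begin{equation}\label{eq:rec}
u_{t+1}\le\gamma u_t+\beta v_t,\qquad v_{t+1}\le\rho\big(v_t+\beta(e_t+e_{t-1})\big)+\xi .
\end{equation}

(a) Let $\gamma_1=\frac{1+\gamma}2$, $\kappa=\min\{1,(\gamma_1-\gamma)/\beta\}$ and $\rho_0=\kappa/(8+32\beta)$. Put $D_t=\frac2\kappa\max\{D\gamma_1^t,\xi\}$. We claim that $u_t\le D_t$ and $v_t\le\kappa D_t$. This holds for $t=0,1$, because $\gamma_1\ge\frac12$. If it holds up to $t$, then Eqn.~\eqref{eq:rec} gives $u_{t+1}\le\gamma_1D_t\le D_{t+1}$. Since $D_t\le D_{t-1}\le4D_{t+1}$, it also gives $v_{t+1}\le\rho(1+4\beta)D_{t-1}+\xi\le\kappa D_{t+1}$.

(b) Here $\xi=0$, and we may take $\gamma=\beta$. The claim holds for $t=0,1$. Adding the two inequalities in \eqref{eq:rec} and using induction,
\[
e_{t+1}\le(\beta+\rho+\rho\beta)e_t+\rho\beta e_{t-1}\le D(2\rho)^{t-1}(\rho+2\beta)\le D(2\rho)^t.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poles}}
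\begin{proof}
Scale so that $\max_{S_0}|q|=1$. Then $|p|\le C$ on $S_0$, and (F1) gives $|qf-p|\le C^{n+1}$ on $\Omega_{3\Delta}$. Applying (F2) in each component gives $|qf-p|\le C^{n+1}\eta^c$ on $\Omega_{2\Delta}$.

Next we find a contour on which $q$ is not too small. Write $q(z)=q_0\prod_i(z-\zeta_i)$, put $d_i=\dist(\zeta_i,S)$, and let $\tilde q(u)=q_0\prod_i(u-d_i)$. For $x\in S$ we have $|x-\zeta_i|\le2L+d_i$, so $|\tilde q(-2L)|\ge1$. By (F1), there is $u\in[\Delta,2\Delta]$ with $|\tilde q(u)|\ge C^{-n}$. For $z\in\partial\Omega_u$ we have $|z-\zeta_i|\ge|u-d_i|$. Hence $|q|\ge C^{-n}$ and $|f-p/q|\le C^{2n+1}\eta^c$ on $\partial\Omega_u$.

Let $R$ be $p/q$ minus its principal parts at the poles inside $\Omega_u$. Then $R$ has degree at most $n$ and no pole in $\Omega_u$. For $x\in S$, the residue theorem gives
\[
f(x)-R(x)=\frac1{2\pi i}\oint_{\partial\Omega_u}\frac{f(z)-p(z)/q(z)}{z-x}\,dz .
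\]
So $|f-R|\le C^{2n+2}\eta^c$ on $S$. This is at most $\eta^{c_1}$ when $c_1$ and $\eta$ are small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hess}}
\begin{proof}
Let $x_1,\dots,x_\nu,y\in S_0$, and put
\[
A_0=\diag(x_1,\dots,x_\nu)\oplus yI_{d-\nu},\qquad b=\nu^{-1/2}\binom{\mathbf1_\nu}{0},\qquad E=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}.
\]
Let $\cM$ be the $\nu\times\nu$ matrix of second divided differences
\[
\cM_{il}=f[x_i,y,x_l]=\frac1{2\pi \mathrm i}\oint_{\partial\Omega_{4\Delta}}\frac{f(z)\,dz}{(z-x_i)(z-y)(z-x_l)} .
\]
Repeated nodes are allowed. Expanding $(zI-A_0-tE)^{-1}$ to second order in $t$ gives
\begin{equation}\label{eq:hess}
\nabla^2G(A_0)[E,E]=\frac2\nu\operatorname{tr}(Z\cM Z^\top).
\end{equation}
Since $\norm E^2=2\norm Z^2$, the compression of $\nabla^2G(A_0)$ to these directions is $\frac1\nu\cM\otimes I_{d-\nu}$. Compression cannot increase singular values.

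Put $\eta=\eps^{1/13}$ and $n=r(\eps^c)-1$, where the small constant $c$ is fixed below. We may assume $n\ge1$. It suffices to find $\nu=\cO(\log\frac1\eps)$ nodes with $\sigma_n(\cM)>\eta$, since then $d-\nu\ge d/2$ and $\eta/\nu\ge\eps^{1/12}$. Note that $n\le C_0c\log\frac1\eps$ for small $\eps$, where $C_0$ does not depend on $c$.

Take any $y\in S_0$. Let $x_1,\dots,x_n$ be equally spaced, with spacing $\ell/n$, in an interval of $S_0$ of length $\ell$. Add $\lceil C\log\frac1\eta\rceil$ Chebyshev nodes from each interval of $S_0$.

Suppose that $\sigma_n(\cM)\le\eta$. Then the first $n$ columns of $\cM$ have a combination of norm at most $\eta$, with a unit coefficient vector $\alpha$. The function
\[
h(x)=\sum_{l\le n}\alpha_lf[x,y,x_l]
\]
therefore has modulus at most $\eta$ at every node. It is holomorphic and bounded by $C\sqrt n$ on $\Omega_{3\Delta}$. Chebyshev interpolants of such a function converge geometrically, and their Lebesgue constants grow logarithmically \cite[Chapters 8 and 15]{atap}. Hence $|h|\le\eta^{3/4}$ on $S_0$.

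The divided difference $f[x,y,x_l]$ equals $f(x)$ minus an affine function of $x$, divided by $(x-y)(x-x_l)$. Clearing denominators,
\[
h(x)\,(x-y)\prod_{l\le n}(x-x_l)=q(x)f(x)-p(x),\qquad q(x)=\sum_{l\le n}\alpha_l\prod_{i\le n,\ i\ne l}(x-x_i),
\]
where $\deg p\le n$. For an index $l$ with $|\alpha_l|\ge n^{-1/2}$,
\[
|q(x_l)|=|\alpha_l|\,(\ell/n)^{n-1}(l-1)!\,(n-l)!\ge C^{-n}.
\]
Thus $\max_{S_0}|qf-p|\le C^{n+1}\eta^{3/4}\max_{S_0}|q|$, with $C$ independent of $c$.

Choose $c\le c_1/26$ so small that $C^{n+1}\le\eta^{-1/4}$ and $n\le c_1\log\eta^{-1/2}$ for small $\eps$. Lemma~\ref{lem:poles}, applied with $\eta^{1/2}$, gives a rational function of degree at most $n$ with error at most $\eps^{c_1/26}\le\eps^c$. This contradicts $n<r(\eps^c)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:routine}}
\begin{proof}
\emph{The routine.}
Let $k=\min\{d,\lceil8(1-\rho)d\rceil\}$, so that $k\ge C\log\frac1\eps$. For each call, draw independently a uniformly random matrix $U\in\RR^{d\times k}$ with orthonormal columns. Let $z_1$ and $z_2$ be the means of the vectors submitted by the two halves, and put $D=z_2-z_1$. For $h\in2^{\mathbb Z}$, define
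\[
v(h)=\lfloor U^\top z_2/h\rfloor-\lfloor U^\top z_1/h\rfloor\in\mathbb Z^k ,
\]
with floors taken entrywise. Then $\norm{U^\top D-hv(h)}\le h\sqrt k$. Moreover $|v_i(h)|\le|v_i(h/2)|\le2|v_i(h)|+1$ for every $i$.

Let $h$ be the smallest power of two with $h\ge h_0:=2^{-4B}$ and $\norm{v(h)}\le5\sqrt k$. The submitted entries are at most $2^B$ in modulus, so $h\le2^{2B}$. The routine returns $z_1+\frac h2Uv(h)$ to every agent of the first half and $z_2-\frac h2Uv(h)$ to every agent of the second half. This preserves the mean.

\emph{Contraction.}
The matrix $U$ is independent of $D$. By \cite[Lemma 2.2]{dg}, $\norm{U^\top D}^2\ge\frac k{2d}\norm D^2$ except with probability at most $e^{-k/11}$. We show that Eqn.~\eqref{eq:mix} holds on this event.

If $D=0$, all answers are equal. If $D\ne0$, we claim that $h\sqrt k\le\frac12\norm{U^\top D}$. For $h>h_0$ this follows from $\norm{v(h/2)}>5\sqrt k$. For $h=h_0$ it follows from $\norm D\ge2^{-B}/m\ge2^{-2B}$. Consequently
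\[
\norm{D-hUv(h)}^2\le\norm D^2-\tfrac34\norm{U^\top D}^2\le\rho^2\norm D^2 .
\]
The last step uses $\rho\ge\frac12$ if $k=d$, and $\frac{3k}{8d}\ge3(1-\rho)\ge1-\rho^2$ otherwise. The answers have disagreement $\frac12\norm{D-hUv(h)}$, and the submitted vectors have disagreement at least $\frac12\norm D$. This proves Eqn.~\eqref{eq:mix}.

If every answer that violates Eqn.~\eqref{eq:mix} is replaced by the exact mean, the routine becomes valid for every choice of the matrices $U$. A replacement occurs with probability at most $Te^{-k/11}\le0.01$. So with the unmodified routine, the algorithm is accurate with probability at least $0.65$. Fix the matrices $U$ and the random bits of the algorithm so that this remains true over the choice of $(x,y)$.

\emph{The classes.}
The \emph{record} of a call is $(h,v(h),v(h/2))$ if $h>h_0$, and $(h_0,v(h_0))$ otherwise. There are at most $6B+1$ values of $h$, and at most $C^k$ integer vectors of norm at most $11\sqrt k$. So the number of possible records is at most $\exp(C(1-\rho)d)$. Group the pairs $(x,y)$ by their sequence of records.

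Fix such a sequence. Given the records, each half can compute its answers from its own submissions. So the entire run of the first half is a function of $x$, and that of the second half is a function of $y$. This gives (b).

Because $\norm{v(h)}$ is monotone in $h$, a call produces a given record if and only if the one or two vectors $v(\cdot)$ listed in it take the listed values. Each such condition has the form $\lfloor U^\top z_1/h\rfloor+v=\lfloor U^\top z_2/h\rfloor$, which equates a function of $x$ with a function of $y$. Collecting these equations over all calls gives (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
Let $\Phi(a,u)=u^\top F(a)$. Near $(a_0,u_0)$, the map $\nabla\Phi$ has constant rank $n_2$. By the constant rank theorem, its image is locally a manifold, and its level sets are manifolds tangent to $\ker\cH$. At every point of one level set, the range of $\cH$ is the same tangent space of the image. Since $\cH$ is symmetric, its kernel is also the same at all these points. So each level set is locally an affine space parallel to $\ker\cH$. The map $F=\nabla_u\Phi$ is constant on it.

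Let $V(a)$ be the projection of $\ker\cH(a,u_0)$ to $\RR^N$. The kernel of this projection is $\{0\}\times\ker DF(a)^\top$. So for $a$ near $a_0$,
\[
\dim V(a)=(N+N'-n_2)-(N'-n_1)=N-n .
\]
All ranks involved are constant, so $V(a)$ depends analytically on $a$. We have shown that $F(a+e)=F(a)$ for small $e\in V(a)$. By analyticity, this holds for every $e\in V(a)$ such that $a$ and $a+e$ lie in a fixed small ball around $a_0$.

Choose coordinates $x\in V(a_0)^\perp$ and $y\in V(a_0)$. For small $\theta$, the space $V(a_0+(\theta,0))$ is a graph $\{(\Gamma(\theta)y,y)\}$, where $\Gamma$ is analytic and $\Gamma(0)=0$. If $\theta=x-\Gamma(\theta)y$, then $(x,y)-(\theta,0)$ lies in this space. Hence $F(a_0+(x,y))=F(a_0+(\theta,0))$.
\end{proof}

\end{document}
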